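# One Short Proof for Wide and Deep MPNNs with a Virtual Node

Claude

*Autonomous unpublished manuscript*

## Abstract

A Message Passing Neural Network (MPNN) with a virtual node (VN) can imitate the self-attention layer of a Graph Transformer (GT). For $n$ nodes with $d$-dimensional features, Cai, Hy, Yu and Wang (2023) proved this in two regimes, by unrelated arguments. With $\mathcal O(1)$ depth and $\mathcal O(n^d)$ width, MPNN + VN is permutation equivariant universal. With $\mathcal O(n)$ depth and $\mathcal O(1)$ width, it approximates self-attention when the node features satisfy a separability assumption. We give one elementary proof of both theorems. We first show that every continuous equivariant map is uniformly close to a maximum of $nd+1$ terms, each depending only on a node's own feature and two global sums. Evaluating the terms all at once gives depth $2$ and width $2nd+2$. Evaluating them $d$ at a time gives depth $n+2$ and width $2d$, with no separability assumption. The only outside result we use is the universality of multilayer perceptrons (MLPs).

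## 1 Introduction

MPNNs (Gilmer et al., 2017) pass information along the edges of a graph, while a GT lets every node attend to every other node. A cheap way to give an MPNN global reach is to add one virtual node adjacent to all graph nodes. It is natural to ask how much of self-attention can pass through this single node.

Cai et al. (2023) answer with two results, each of which they call a main theorem. Their Theorem 5.5 treats shallow, wide networks. It reduces to the universality of DeepSets (Segol & Lipman, 2020), which in turn rests on the generators of the ring of multisymmetric polynomials. Their Theorem 6.3 treats deep, narrow networks. There the VN uses attention to pick out the nodes one at a time. This requires a separability assumption, a selection lemma, and estimates that follow the selection error through the scores, the partial sums and the normalization. They leave open whether the assumption can be avoided.

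In this paper, we derive both theorems from the single formula

$$F(X)_i\;\approx\;\max_{1\le t\le nd+1}\ \rho_t\Big(x_i,\ \sum_{j=1}^n\phi_t(x_j)\Big),\qquad \phi_t:\mathbb R^d\to\mathbb R^2,$$

which holds for every continuous permutation equivariant map $F$. In particular,

- The formula follows from the pigeonhole principle, the uniqueness of digits in base $n+1$, and compactness. We need no invariant theory, no node selection, and no estimate involving softmax.
- A maximum can be computed in parallel or sequentially. The two choices give the wide theorem and the deep theorem.
- The deep theorem becomes stronger. It holds on every compact feature space and for every continuous equivariant target, with no increase in depth or width (Table 1).

**Table 1.** Approximation of continuous maps $\mathbb R^{n\times d}\to\mathbb R^{n\times d}$ by MPNN + VN. No depth or width depends on the accuracy.

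| | Depth | Width | Target | Feature space |
|---|---|---|---|---|
| Cai et al., Theorem 5.5 | $\mathcal O(1)$ | $\mathcal O(n^d)$ | any equivariant map | compact |
| Corollary 5.1 | $2$ | $2nd+2$ | any equivariant map | compact |
| Cai et al., Theorem 6.3 | $n+2$ | $2d+1$ | one self-attention layer | compact, $(V,\delta)$ separable |
| Corollary 6.1 | $n+2$ | $2d$ | any equivariant map | compact |

## 2 Related Work

**Virtual nodes and attention.** The only earlier proof of the deep theorem that we know is the original one. We keep its arrangement in which a graph node stores its input next to an accumulator. Truncating the Taylor series of the exponential also reduces attention to global sums (see, e.g., Lu & Yang, 2026, Proposition C.1). However, the number of sums then grows with the accuracy, so this does not give a fixed depth and width. Rosenbluth et al. (2024) separate GT from MPNN + VN when one network must serve all graph sizes. Here, as in Cai et al., the network may depend on $n$.

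**Deep learning on sets.** Writing a multiset over a discrete alphabet into the digits of one number is a device of Zaheer et al. (2017) and Xu et al. (2019). Alberti et al. (2023) apply such a code to a single grid, which gives a discontinuous encoder. For continuous encoders, $2nd+1$ sums determine a multiset (Dym & Gortler, 2025; Amir et al., 2023), by dimension arguments from semialgebraic or subanalytic geometry. Closest to our shallow result, Siegel et al. (2026) construct ReLU encoders with $2nd+1$ outputs and prove approximation rates for invariant and equivariant models. Syed et al. (2026) show that universal invariant DeepSets need at least $d(n-1)$ sums. Thus width $\mathcal O(nd)$ at constant depth is not new. The decoders in these works receive all the sums together, which a narrow network cannot store. Ours reads two sums at a time.

**Superpositions and maxima.** Our tools are classical. Shifted grids with disjoint gaps come from the superposition theorems of Kolmogorov (1957) and Ostrand (1965). The decoder (3) below is the extension formula of McShane (1934). Hanin & Sellke (2017) keep a network narrow by carrying the input along with a running maximum or minimum. Our contribution is to combine these ideas so that an unsuitable grid can only underestimate the target, and is therefore harmless inside a maximum.

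## 3 Preliminaries

The rows of $X\in\mathbb R^{n\times d}$ are the node features $x_1,\dots,x_n$. We write $[x,y]$ for concatenation and $[T]$ for $\{1,\dots,T\}$. All norms and distances are taken in the maximum norm. Maxima and inequalities between vectors are coordinatewise.

**Definition 3.1 (equivariance).** A map $F:\mathbb R^{n\times d}\to\mathbb R^{n\times d'}$ is *equivariant* if $F(PX)=PF(X)$ for every $n\times n$ permutation matrix $P$. Row $i$ of $F(X)$ is written $F(X)_i$.

The self-attention layer $L(X)=\operatorname{softmax}\big(XW_Q(XW_K)^T\big)XW_V$ is continuous and equivariant, and so is a full transformer. We use no other property of them.

### 3.1 MPNN + VN Layer

**Definition 3.2 (MPNN + VN).** Graph node $i$ starts with $z_i^{(0)}=[x_i,0]$, and the VN starts with $z_{\rm vn}^{(0)}=0$. Layer $k$ computes

$$z_{\rm vn}^{(k)}=\sum_{j=1}^n\mu^{(k)}\big(z_j^{(k-1)}\big),\qquad z_i^{(k)}=\gamma^{(k)}\big(z_i^{(k-1)},z_{\rm vn}^{(k-1)}\big),\tag{1}$$

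where the message function $\mu^{(k)}$ and the update function $\gamma^{(k)}$ are MLPs. The output at node $i$ is read from fixed coordinates of its final feature. The *depth* is the number of layers (1). The *width* is the largest feature dimension of a graph node or the VN.

This is a special case of the heterogeneous layer of Cai et al. (Definitions 3.3 and 3.4). Aggregation is the sum, messages between graph nodes are zero, and the two remaining functions copy an argument. Our results therefore hold in their model, on every graph with $n$ nodes.

As in both original theorems, the number of parameters inside an MLP may depend on $n$ and on the accuracy. We use the following form of MLP universality, which also underlies the width bound of Segol & Lipman.

**Theorem 3.3 (Hanin & Sellke, 2017).** *On any compact set, a continuous map $\mathbb R^a\to\mathbb R^b$ can be approximated uniformly to any accuracy by ReLU MLPs whose hidden layers have at most $a+b$ units.*

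It serves only to turn continuous functions into MLPs. Universal MLPs with one wide hidden layer would do equally well, apart from the bound on hidden units.

### 3.2 Assumptions

We assume only that the feature space $\mathcal X\subset\mathbb R^{n\times d}$ is nonempty and compact. A bounded set may be replaced by its closure. After replacing $\mathcal X$ by the union of its $n!$ permuted copies, we may also take it to be closed under row permutations.

## 4 $\mathcal O(n/p)$ depth $\mathcal O(p)$ width MPNN + VN

Throughout, let $T=nd+1$. We would like to round the node features to a grid and count the nodes in each cell. Rounding is discontinuous, so we leave gaps between the cells. The first lemma uses $T$ grids, arranged so that every input avoids the gaps of at least one.

**Lemma 4.1 (encoding).** *For every $\delta>0$ there are compact sets $\mathcal C_1,\dots,\mathcal C_T$ with union $\mathcal X$, and continuous maps $\phi_1,\dots,\phi_T:\mathbb R^d\to\mathbb R^2$, with the following property. Put*

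$$E_t(X)=\Big[x_1,\ \sum_{j=1}^n\phi_t(x_j)\Big].$$

*If $X\in\mathcal C_t$, $Y\in\mathcal X$ and $E_t(X)=E_t(Y)$, then $\|X-Y\|\le\delta$ after a permutation of rows $2,\dots,n$ of $Y$.*

*Proof.* Let $h=\delta/T$. For each $k\in\mathbb Z$, give the open interval $(kh,(k+1)h)$ the color $t\in[T]$ with $t\equiv k \pmod T$. Let $G_t$ be the closed set of points of $\mathbb R^d$ with no coordinate of color $t$. Let $\mathcal C_t$ consist of those $X\in\mathcal X$ whose rows all lie in $G_t$. A matrix $X$ has only $nd<T$ entries, so it misses some color. Hence the compact sets $\mathcal C_t$ cover $\mathcal X$.

Fix $t$. The set $G_t$ is a grid of closed cubes $Q_1,Q_2,\dots$ of side $(T-1)h<\delta$, any two at distance at least $h$. Define

$$\phi_t(x)=\Big[\operatorname{dist}(x,G_t),\ \ \sum_{m\ge1}(n+1)^m\max\Big\{0,\,1-\frac{\operatorname{dist}(x,Q_m)}{h}\Big\}\Big].$$

The sum is locally finite, so $\phi_t$ is continuous. On $Q_m$ it equals $[0,(n+1)^m]$.

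Suppose $X\in\mathcal C_t$ and $E_t(X)=E_t(Y)$. Then $x_1=y_1$, and so $\sum_{j\ge2}\phi_t(x_j)=\sum_{j\ge2}\phi_t(y_j)$. The first coordinate on the left is zero, which forces $y_2,\dots,y_n\in G_t$. On each side, the second coordinate is then an integer whose digit at $(n+1)^m$, in base $n+1$, counts the rows $j\ge2$ lying in $Q_m$. These counts agree for $X$ and $Y$. We can therefore reorder $y_2,\dots,y_n$ so that $x_j$ and $y_j$ share a cube for every $j$. $\square$

We do not need to find out which grid suits a given input. The next lemma builds a lower bound for the target from every grid, and a suitable grid makes its bound nearly tight.

**Lemma 4.2 (decoding).** *Let $F:\mathcal X\to\mathbb R^{n\times d'}$ be continuous and equivariant, and let $\epsilon>0$. There are continuous maps $\phi_t:\mathbb R^d\to\mathbb R^2$ and $\rho_t:\mathbb R^{d+2}\to\mathbb R^{d'}$, $t\in[T]$, such that for all $X\in\mathcal X$ and $i\in[n]$,*

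$$F(X)_i-\epsilon\mathbf 1\ \le\ \max_{t\in[T]}\ \rho_t\Big(x_i,\sum_{j=1}^n\phi_t(x_j)\Big)\ \le\ F(X)_i.\tag{2}$$

*Proof.* By uniform continuity, choose $\delta>0$ such that $\|F(X)-F(Y)\|<\epsilon$ whenever $X,Y\in\mathcal X$ and $\|X-Y\|\le\delta$. Take $\mathcal C_t$, $\phi_t$ and $E_t$ from Lemma 4.1. Swapping rows $1$ and $i$ reduces (2) to the case $i=1$. We build $\rho_t$ one output coordinate at a time, so let $f(X)$ be one coordinate of $F(X)_1$. By equivariance, $f$ is unchanged by permutations of rows $2,\dots,n$.

Fix $t$, and call a pair $(X,Y)\in\mathcal C_t\times\mathcal X$ *bad* if $f(Y)\le f(X)-\epsilon$. By Lemma 4.1 and the choice of $\delta$, every bad pair has $E_t(X)\ne E_t(Y)$. The ratio $\big(f(X)-f(Y)\big)/\|E_t(X)-E_t(Y)\|$ is thus continuous on the compact set of bad pairs. Let $\lambda>0$ be an upper bound for it, and define the $\lambda$-Lipschitz function

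$$\rho_t(e)=\min_{Y\in\mathcal X}\big\{f(Y)+\lambda\|e-E_t(Y)\|\big\}.\tag{3}$$

Taking $Y=X$ shows that $\rho_t(E_t(X))\le f(X)$ for every $X\in\mathcal X$. This gives the upper bound in (2).

Now let $X\in\mathcal C_t$ and $e=E_t(X)$. If $(X,Y)$ is bad, the expression in braces is at least $f(X)$ by the choice of $\lambda$. Otherwise it is at least $f(Y)>f(X)-\epsilon$. Hence $\rho_t(E_t(X))\ge f(X)-\epsilon$. Every $X$ lies in some $\mathcal C_t$, so the lower bound follows. $\square$

The main theorem is obtained by evaluating $p$ terms of (2) in each layer.

**Theorem 4.3.** *Let $p\in[nd+1]$, let $F:\mathcal X\to\mathbb R^{n\times d'}$ be continuous and equivariant, and let $\epsilon>0$. There is an MPNN + VN of*

$$\text{depth }\ \Big\lceil\frac{nd+1}{p}\Big\rceil+1\qquad\text{and width }\ w=\max\{d+d',\,2p\}$$

*whose output $N$ satisfies $\|N(X)-F(X)\|<\epsilon$ for all $X\in\mathcal X$. The hidden layers of its MLPs have at most $3w$ units.*

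*Proof.* Apply Lemma 4.2 with accuracy $\epsilon/2$. Split $[T]$ into $q=\lceil T/p\rceil$ blocks $B_1,\dots,B_q$ of size at most $p$. We first allow arbitrary continuous functions in (1).

Graph node $i$ stores $[x_i,u_i]\in\mathbb R^{d+d'}$. The first update sets every coordinate of $u_i$ to the constant $-\max_{\mathcal X}\|F\|$, so that $u_i\le F(X)_i$. For $k\in[q]$, let

$$\mu^{(k)}([x,u])=\big(\phi_t(x)\big)_{t\in B_k},\qquad \gamma^{(k+1)}\big([x,u],(s_t)_{t\in B_k}\big)=\Big[x,\ \max\big\{u,\ \max_{t\in B_k}\rho_t(x,s_t)\big\}\Big],$$

and let $\mu^{(q+1)}=0$. The VN collects the sums of block $B_k$ in layer $k$, and the graph nodes use them in layer $k+1$. By (2), after layer $q+1$ each $u_i$ is within $\epsilon/2$ of $F(X)_i$.

It remains to pass to MLPs. Apply Theorem 3.3 on larger and larger cubes. Each of the finitely many functions $\mu^{(k)},\gamma^{(k)}$ is then a limit, uniformly on compact sets, of MLPs with at most $3w$ units per hidden layer. For continuous maps, this convergence is preserved by sums and concatenation. It is also preserved by composition. Indeed, if $a_r\to a$ and $b_r\to b$, then

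$$\|b_r\circ a_r-b\circ a\|\le\|b_r\circ a_r-b\circ a_r\|+\|b\circ a_r-b\circ a\|.$$

On a compact set, $a$ and all the $a_r$ take values in one closed ball. On that ball $b_r\to b$ uniformly and $b$ is uniformly continuous, so both terms tend to zero uniformly. The resulting networks thus converge uniformly on $\mathcal X$ to the one above, and one of them differs from it by less than $\epsilon/2$. $\square$

## 5 $\mathcal O(1)$ depth $\mathcal O(n)$ width MPNN + VN

A single block gives Theorem 5.5 of Cai et al., since $2nd+2=\mathcal O(n^d)$ for every fixed $d\ge1$.

**Corollary 5.1.** *On any compact $\mathcal X$, MPNN + VN of depth $2$ and width $2nd+2$ approximates every continuous equivariant map $\mathbb R^{n\times d}\to\mathbb R^{n\times d}$ to any accuracy. This includes self-attention layers and full transformers.*

*Proof.* Take $d'=d$ and $p=nd+1$ in Theorem 4.3. $\square$

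**Remark 5.2.** Their theorem also asserts that MPNN + VN simulates equivariant DeepSets exactly, with constant-factor overhead in depth and width. We do not need this fact, but record their argument to cover the whole statement. A DeepSets layer sends the row $x_i$ to $\nu\big(x_iA+\frac1n\sum_jx_jB+c\big)$, where $\nu$ is ReLU or the identity. Two layers (1) compute it. The first has $\mu(z)=zB/n$ and $\gamma(z,s)=z$. The second has $\mu=0$ and $\gamma(z,s)=\nu(zA+s+c)$. The depth doubles and the width is unchanged.

## 6 $\mathcal O(n)$ depth $\mathcal O(1)$ width MPNN + VN

Blocks of size $d$ give Theorem 6.3 of Cai et al., whose construction has $n+2$ layers and width $2d+1$.

**Corollary 6.1.** *On any compact $\mathcal X$, MPNN + VN of depth $n+2$ and width $2d$ approximates every continuous equivariant map $\mathbb R^{n\times d}\to\mathbb R^{n\times d}$ to any accuracy. In particular, it approximates the self-attention layer $L$ for any fixed $W_Q,W_K,W_V$.*

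*Proof.* Take $d'=p=d$ in Theorem 4.3, and note that $\lceil(nd+1)/d\rceil=n+1$. $\square$

Of their three assumptions, only the boundedness of the features is used. Neither $(V,\delta)$ separability (their AS3) nor its relaxation (AS3′) is needed, so node features may even coincide. The VN also needs no attention mechanism. If attention is the prescribed aggregator, constant scores and messages multiplied by $n$ reproduce the sum in (1).

## 7 Concluding Remarks

The wide and the deep approximation theorems for MPNN + VN are two schedules for computing the same maximum. This view gives a common short proof, covers the trade-offs in between, and removes the separability assumption. The remaining theorem of Cai et al., on Performer and Linear Transformer, is a separate direct calculation that we have not revisited.

Our statements concern expressive power only. The codes $(n+1)^m$ require high numerical precision, and the MLPs that decode them may be very large. When separability holds, the original deep construction asks much less of its MLPs. It would be interesting to know which depth-width trade-offs survive when precision and parameter count are also limited.
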